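# The linearity condition across heterogeneous subpopulations: how far high dimension helps

Claude

*Autonomous unpublished manuscript*

**Summary.** General partial sliced inverse regression dispenses with homogeneous covariances, but it needs the linearity condition in all subpopulations at once. The customary defence of that condition is the theorem of Hall and Li, which concerns one population. We show that the defence does not carry over. There are two normal mixtures with arbitrarily close covariance matrices, each almost linear along most directions, for which the dimension test asymptotically rejects the true dimension of a linear model whatever the direction of its coefficient vector. More generally, fix the dimension $d$ and let the number $p$ of predictors grow, with $o(p)$ subpopulations that each satisfy the conclusion of Hall and Li. For any prescribed covariance matrices we determine the departure from linearity along the best subspace, in the worst case over predictor distributions. Up to vanishing terms and factors depending only on $d$, it equals a Procrustes measure of non-proportionality. With a fixed number of subpopulations, simultaneous almost linearity is guaranteed if and only if the covariance matrices are asymptotically proportional in a spectral sense.

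**Keywords:** Covariance heterogeneity; General partial sliced inverse regression; Linearity condition; Random projections; Sufficient dimension reduction

## 1. Introduction

Suppose that a response $Y$ is regressed on $X\in\mathbb R^p$ in each of $K$ subpopulations, indexed by $W$. The *partial central subspace* (PCS) of Chiaromonte *et al.* (2002) is the smallest subspace $\mathcal S$ for which $Y\perp\!\!\!\perp X\mid(P_{\mathcal S}X,W)$. Their estimator, partial sliced inverse regression (SIR), assumes that the covariance matrices $\Sigma_w=\operatorname{var}(X\mid W=w)$ are equal. Ni and Cook (2006) removed this assumption with *general partial SIR* (GPSIR), and Wen and Cook (2007) gave an optimally weighted version.

These methods still require the linearity condition in every subpopulation. In support of it, Ni and Cook (2006), section 8, cited Hall and Li (1993): when $p$ is large, a standardized random vector is almost linear along most low dimensional subspaces. That result has been strengthened by Leeb (2013) and Steinberger and Leeb (2018). It suggests that in high dimensions the linearity condition could be dropped from GPSIR at a vanishing cost.

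However, 'most' refers to the uniform distribution in the standardized scale, and heterogeneous subpopulations have no common standardized scale. The closest earlier results that we know do not settle the matter. Steinberger and Leeb (2018) allowed a general covariance matrix, but only for most orientations of its eigenvectors relative to the standardized distribution. Eldan *et al.* (2018), studying random walks, found co-ordinates in which none of several covariance matrices has a dominant eigenvalue.

In this paper we determine the worst case cost of dropping the linearity condition when each subpopulation separately satisfies the conclusion of Hall and Li. For subspaces of fixed dimension and $K=o(p)$, its order is that of a single function $\eta$ of the covariance matrices, which vanishes only when they are proportional. The lower bound holds for *every* subspace of the given dimension, so no other reading of 'most' can avoid it.

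Section 2 reviews the background and gives an example with two subpopulations. We define $\eta$ in Section 3 and give the matching bounds in Section 4. Section 5 shows that the obstruction needs dependence among the predictors, and Section 6 contains a discussion. Proofs are in Appendix A.

## 2. General partial sliced inverse regression and almost linearity

We write $Q_{\mathcal S}=I-P_{\mathcal S}$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. A random vector $Z$ is *standardized* if it has mean 0 and covariance matrix $I$. In that case, for any scalar random variable $g$,

$$\|E(Zg)\|\le\{E(g^2)\}^{1/2}.\tag{1}$$

### 2.1. General partial sliced inverse regression

Let $(X_w,Y_w)$ be distributed as $(X,Y)$ given $W=w$, with $Y$ sliced. Put $p_w=\Pr(W=w)$, $f_{wy}=\Pr(Y_w=y)$, $Z_w=\Sigma_w^{-1/2}\{X_w-E(X_w)\}$ and $\mathcal S_w=\Sigma_w^{1/2}\mathcal S$. After the co-ordinates are profiled out, the population discrepancy function of GPSIR is

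$$F(\mathcal S)=\sum_w p_w\sum_y f_{wy}\,\|Q_{\mathcal S_w}E(Z_w\mid Y_w=y)\|^2 .\tag{2}$$

Let $\mathcal S_\xi$ be the span of the vectors $\Sigma_w^{-1/2}E(Z_w\mid Y_w=y)$, the smallest subspace on which $F$ vanishes. Theorem 1 of Ni and Cook (2006) shows that GPSIR estimates $\mathcal S_\xi$ consistently. It also provides a test of $\dim(\mathcal S_\xi)=d$ based on $n\hat F_d$, where $\hat F_d$ is the minimized sample discrepancy. The linearity condition is what places $\mathcal S_\xi$ inside the PCS.

### 2.2. Almost linearity

Let $Z$ be standardized and let $\mathcal S$ have orthonormal basis $B\in\mathbb R^{p\times d}$. Define the *linearity defects*

$$\delta(Z,\mathcal S)=\sup_\phi\|Q_{\mathcal S}E\{Z\phi(B^TZ)\}\|,\qquad \Delta(\mathcal S)=\max_w\delta(Z_w,\mathcal S_w),$$

where $\phi$ ranges over the 1-Lipschitz functions from $\mathbb R^d$ to $[-1,1]$. Then $0\le\delta\le1$, and $\delta=0$ if and only if the linearity condition $E(Z\mid P_{\mathcal S}Z)=P_{\mathcal S}Z$ holds.

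The defect measures how far the slice means in equation (2) can stray from the PCS. If the PCS is $\mathcal S$ and the slice probabilities are 1-Lipschitz in $Z_w$, then

$$\|Q_{\mathcal S_w}E(Z_w\mid Y_w=y)\|\le\Delta(\mathcal S)/f_{wy}.$$

Conversely, let $B_w$ be an orthonormal basis of $\mathcal S_w$. Let $\phi_0$ attain at least half of $\delta(Z_w,\mathcal S_w)$, and put $\phi_j(u)=\sin(u_j)$ for $1\le j\le d$. Use $2d+2$ slices with conditional probabilities $\{1\pm\phi_j(B_w^TZ_w)/2\}/(2d+2)$. If the predictors have positive densities, this regression has PCS $\mathcal S$, and some slice mean is at distance at least $\Delta(\mathcal S)/6$ from $\mathcal S_w$.

Let $\mathcal U$ be a uniformly distributed $d$-dimensional subspace, independent of the predictors. We say that the subpopulations have the *Hall–Li property* if, for every $t>0$,

$$\max_w\Pr\{\|E(Z_w\mid P_{\mathcal U}Z_w,\mathcal U)-P_{\mathcal U}Z_w\|>t\}\to0\qquad(p\to\infty).\tag{3}$$

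This is the conclusion of the single-population theorems, imposed on each subpopulation. By inequality (1), $E\{\delta(Z_w,\mathcal U)\}$ is at most $t$ plus the square root of the probability in condition (3). Hence condition (3) implies that

$$\max_wE\{\delta(Z_w,\mathcal U)\}\to0.\tag{4}$$

Call a mixture of at most $M$ distributions normal$(\mu_r,V_r)$ *$M$-regular* if, for every $r$, $\|\mu_r\|\le M$, the eigenvalues of $V_r$ lie in $[1/M,M]$ and $|\operatorname{tr}(V_r)-p|\le M$. Such mixtures have smooth positive densities and satisfy the usual thin shell condition, with $E(\|Z\|^2/p-1)^2=O(1/p)$. They also have the Hall–Li property.

*Lemma 1.* If $Z$ is a standardized $M$-regular mixture, then

$$E\|E(Z\mid P_{\mathcal U}Z,\mathcal U)-P_{\mathcal U}Z\|\le C(d,M)\,p^{-1/2}.$$

### 2.3. An example with two subpopulations

Let $p$ be even, let $0<\alpha\le\pi/24$ and put $\lambda=\tan(\pi/4+2\alpha)$. With blocks of order $p/2$, define

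$$D=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad A=\begin{pmatrix}\cos(\alpha)I&-\sin(\alpha)I\\ \sin(\alpha)I&\cos(\alpha)I\end{pmatrix}\begin{pmatrix}I&0\\0&\lambda I\end{pmatrix}.$$

Let $Z$ be the equal mixture of normal$(0,I+D/2)$ and normal$(0,I-D/2)$. Take $p_1=p_2=\frac12$, with $X_1$ distributed as $Z$ and $X_2$ as $A^TZ$. Then $\Sigma_1=I$ and $\Sigma_2=\operatorname{diag}(I,\lambda^2I)$, which are arbitrarily close for small $\alpha$. Lemma 1 applies to both subpopulations.

*Theorem 1.* There is an absolute constant $c>0$ such that the following statements hold for these predictors, for every even $p$ and every unit vector $\beta$.

(a) Let $Y=\beta^TX+e$ in both subpopulations, with an independent standard normal error $e$, and slice $Y$ at 0 and 1. Then $F(\mathcal S)\ge c\alpha^2$ for every line $\mathcal S$. As $n\to\infty$ with $p$ fixed, the GPSIR test rejects the dimension $d=1$ of the PCS with probability tending to 1.

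(b) There is a binary response with PCS $\operatorname{span}(\beta)$, depending on $X$ in only one subpopulation, for which $F(\{0\})\ge c\alpha^2$ and $\mathcal S_\xi=\operatorname{span}(\xi)$, where $\xi^TX$ is uncorrelated with $\beta^TX$ in that subpopulation.

In part (b), GPSIR finds a signal of the right dimension and converges to the wrong predictor. Heterogeneity is what makes the failure universal in $\beta$. If $\lambda$ is replaced by 1, so that $\Sigma_1=\Sigma_2$, then in part (a) the average of $F\{\operatorname{span}(\beta)\}$ over uniform $\beta$ is $O(1/p)$.

## 3. A measure of heterogeneity

For a non-zero positive semidefinite matrix $V$, let

$$s(V)=\frac{\{\operatorname{tr}(V^{1/2})\}^2}{p\operatorname{tr}(V)}.$$

Then $s(V)\le\operatorname{rank}(V)/p$, and $s(V)=1$ only for multiples of $I$. Define $\eta\ge0$ by

$$\eta^2=1-\max_{\Gamma\ge0,\ \Gamma\ne0}\ \min_w s(\Sigma_w^{1/2}\Gamma\Sigma_w^{1/2}).\tag{5}$$

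Writing $\Gamma=TT^T$ and using a singular value decomposition gives the equivalent form

$$\eta^2=\min_T\max_w\min_{c>0,\ O^TO=I}\ p^{-1}\|c\,\Sigma_w^{1/2}T-O\|_F^2 .\tag{6}$$

The inner minimum is a squared full Procrustes distance (Dryden *et al.*, 2009). Thus $\eta$ measures how nearly one linear map can standardize all subpopulations up to scale. It is affine invariant, and it is 0 exactly when the $\Sigma_w$ are proportional.

For fixed $K$ its order can be read from eigenvalues. Let $\lambda_{w1},\ldots,\lambda_{wp}$ be the eigenvalues of $\Sigma_1^{-1}\Sigma_w$, and put

$$\rho_w^2=\min_{c>0}\ p^{-1}\sum_i\min\{1,\log^2(\lambda_{wi}/c)\}.$$

*Lemma 2.* $\ \max_w\rho_w/8\le\eta\le2(\sum_w\rho_w^2)^{1/2}$.

In Section 2.3, therefore, $\eta$ is of order $\alpha$ for all $p$. The simulations of Ni and Cook (2006) used $\Sigma_1=I$ and a Wishart matrix $\Sigma_2$ with $p$ degrees of freedom. The limiting spectrum of such a matrix is not degenerate, so there $\eta$ stays away from 0 as $p$ grows.

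## 4. Bounds on the simultaneous defect

### 4.1. Upper bound

*Theorem 2.* Fix $d$ and let $p\to\infty$ with $K=o(p)$. There is a distribution on $d$-dimensional subspaces $\mathcal S$, depending only on $\Sigma_1,\ldots,\Sigma_K$, such that

$$\Delta(\mathcal S)\le4d^{1/2}\eta+o_P(1)$$

whenever the subpopulations have the Hall–Li property.

### 4.2. Lower bound

Our main result is that theorem 2 cannot be improved in order, whatever the covariance matrices. This remains so if the subspace is chosen with full knowledge of the predictor distributions.

*Theorem 3.* For each $d$ there is a constant $c_d>0$ with the following property. Let $0<\varepsilon<1$ and $p\ge(d+1)\{7+2\log_2(1/\varepsilon)\}$. Let $K$ be arbitrary and let $\Sigma_1,\ldots,\Sigma_K$ be positive definite with $\eta>\varepsilon$. Then there are standardized $M$-regular mixtures $Z_1,\ldots,Z_K$, with $M$ depending only on $d$ and $\varepsilon$, such that

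$$\Delta(\mathcal S)\ge c_d\,\varepsilon\quad\text{for every $d$-dimensional subspace }\mathcal S.$$

The proof has two parts. Let $\mathcal H$ be the convex set of positive definite matrices $H$ with $\operatorname{tr}(H^{-1})\le p$. For $H\in\mathcal H$, the average of $b^THb$ over unit vectors $b$ is at least 1. The first part chooses these matrices so that every direction falls below 1 in some subpopulation.

*Lemma 3.* If $\eta>\varepsilon$, there are $H_1,\ldots,H_K\in\mathcal H$ with the following property. For every $\beta\ne0$ there is a $w$ such that $b=\Sigma_w^{1/2}\beta/\|\Sigma_w^{1/2}\beta\|$ satisfies $b^TH_wb\le1-\varepsilon^2$.

The second part turns a shortfall of $\varepsilon^2$ into a defect of order $\varepsilon$.

*Lemma 4.* Let $H\in\mathcal H$, with $\varepsilon$ and $p$ as in theorem 3. There is a standardized $M(d,\varepsilon)$-regular mixture $Z$ such that $\delta(Z,\mathcal S)\ge c_d\varepsilon$ for every $d$-dimensional $\mathcal S$ that contains a unit vector $b$ with $b^THb\le1-\varepsilon^2$.

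Theorem 3 follows by applying lemma 4 to each $H_w$, and then applying lemma 3 to any non-zero $\beta\in\mathcal S$. Lemma 3 uses the variational formula for quantum fidelity (Alberti, 1983). Building the mixture from the eigenspaces of $H$ is analogous to the optimal measurement of Fuchs and Caves (1995).

Combining theorems 2 and 3 with lemmas 1 and 2 gives the following result. For necessity in part (b), apply theorem 3 along a subsequence on which $\eta$ is bounded away from 0, and use normal predictors elsewhere.

*Corollary 1.* Fix $d$, let $p\to\infty$ and prescribe the covariance matrices. Let $\Delta^*$ be the supremum of $\limsup_p\min_{\dim(\mathcal S)=d}\Delta(\mathcal S)$ over all sequences of predictor distributions that have these covariance matrices and the Hall–Li property.

(a) If $K=o(p)$ and $\eta\to\eta_\infty$, then $c_d\,\eta_\infty\le\Delta^*\le4d^{1/2}\eta_\infty$.

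(b) If $K$ is fixed, then $\Delta^*=0$ if and only if $\rho_w\to0$ for every $w$.

The condition in part (b) says that all but $o(p)$ eigenvalues of $\Sigma_1^{-1}\Sigma_w$ agree to within a factor $1+o(1)$.

## 5. Predictors with independent components

Stronger assumptions on the predictors can replace proportionality. A *Stein kernel* of a standardized variable $U$ is a function $\tau$ with $E\{Ug(U)\}=E\{\tau(U)g'(U)\}$ for Lipschitz $g$.

*Proposition 1.* Let $d=1$ and $2\le K=o(p)$. Suppose that each $Z_w$ is a rotation of a vector of independent variables that have densities and Stein kernels of uniformly bounded variance. Then, for arbitrary positive definite $\Sigma_w$, there is a distribution on lines $\mathcal S$, depending only on the $\Sigma_w$, such that $\max_wE\{\delta(Z_w,\mathcal S_w)\}\to0$.

This is a short consequence of the balancing theorem of Eldan *et al.* (2018). Theorem 1 shows that independence cannot be relaxed to conditional independence given one latent binary variable.

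## 6. Discussion

Ni and Cook (2006) showed that homogeneous covariances are unnecessary when the linearity condition holds exactly. Our results leave that conclusion intact, along with their asymptotic theory for $\mathcal S_\xi$. The limit arises when linearity is justified only by the Hall–Li property. A form of homogeneity then returns: with fixed $K$, asymptotic proportionality is necessary and sufficient for a worst case guarantee. A different weighting of the discrepancy function cannot help, because it does not change $\mathcal S_\xi$.

The lower bound concerns the worst case. It needs the non-normality of the predictors to be aligned with the differences between the covariance matrices. In Section 2.3 the alignment is simple: essentially the same block of predictors changes its variance between latent classes and between subpopulations.

The bound does not say that the PCS cannot be estimated. Methods that avoid the linearity condition, such as those of Xia *et al.* (2002) and Luo and Guo (2023), are outside its scope. Also, $\Delta$ is a maximum over subpopulations, and when $K$ is large the offending subpopulation may have little weight in equation (2). We have not determined the best dependence on $d$, or how far the condition $K=o(p)$ in theorem 2 can be relaxed.

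## Appendix A

### A.1. Proof of lemma 1

Let $q_r$ be the mixing weights and let $B$ be a uniformly distributed orthonormal basis of $\mathcal U$. Let $f_r$ be the normal density with mean and variance $\vartheta_r=(B^T\mu_r,B^TV_rB)$, and put $f=\sum_rq_rf_r$. Given $B$,

$$E(Z\mid B^TZ=u)f(u)=\sum_rq_r\{\mu_rf_r(u)-V_rB\nabla f_r(u)\}.$$

The $\vartheta_r$ and $\vartheta_*=(0,I_d)$ lie in a compact convex set of non-singular parameters that depends only on $d$ and $M$. On this set, the density and its gradient are Lipschitz functions of the parameter, with values in $L^1$. Replacing each $f_r$ by the standard normal density $f_*$ therefore changes the right-hand side by at most $C\sum_r\|\vartheta_r-\vartheta_*\|$ in $L^1$.

Because $Z$ is standardized, the replacement yields $-(I-\sum_rq_r\mu_r\mu_r^T)B\nabla f_*$. After multiplication by $Q_{\mathcal U}$, this has $L^1$-norm at most $C\sum_r\|B^T\mu_r\|$.

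It remains to show that $E\|\vartheta_r-\vartheta_*\|^2=O(1/p)$. We have $E\|B^T\mu_r\|^2=d\|\mu_r\|^2/p$ and $\operatorname{tr}(V_r)/p=1+O(1/p)$. For a uniform unit vector $b$ and a symmetric $V$ with trace 0,

$$E(b^TVb)^2=\frac{2\operatorname{tr}(V^2)}{p(p+2)}.\tag{7}$$

This controls the diagonal of $B^TV_rB$, and polarization controls the other entries. ∎

### A.2. Proof of theorem 1

For a unit vector $b$, let $\psi\in[0,\pi/2]$ be its angle with the first block of co-ordinates. Then $v=b^TDb=\cos(2\psi)$. Let $\psi_1$ and $\psi_2$ be the angles of $\beta$ and $A\beta/\|A\beta\|$. We first show that one of them is at distance at least $\alpha/4$ from $\{0,\pi/4,\pi/2\}$.

Suppose that $\psi_1$ is not. The diagonal factor of $A$ maps $\psi$ to $\tan^{-1}\{\lambda\tan(\psi)\}$. This map has Lipschitz constant $\lambda<2$, so the image of $\psi_1$ is within $\alpha/2$ of $0$, $\pi/4+2\alpha$ or $\pi/2$. The rotation is an isometry that changes $\psi$ by at most $\alpha$. It sends $\psi=0$ to $\alpha$ and $\psi=\pi/2$ to $\pi/2-\alpha$. Hence one of

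$$\psi_2\in[\alpha/2,3\alpha/2],\qquad\psi_2-\pi/4\in[\alpha/2,7\alpha/2],\qquad\pi/2-\psi_2\in[\alpha/2,3\alpha/2]$$

holds, which proves the claim.

In one subpopulation, therefore, $\beta^TX=rb^TZ$ with $\|b\|=1$, $1\le r\le2$ and

$$|v|(1-v^2)^{1/2}=|\sin(4\psi)|/2\ge\sin(\alpha)/2.\tag{8}$$

We work in that subpopulation. Its standardized predictor is a rotation of $Z$, so its term in equation (2) may be computed from $Z$. The vectors $b_\pm=(I\pm D/2)b$ span a parallelogram of area $(1-v^2)^{1/2}$. Below, $c$ denotes positive absolute constants.

For part (a), let $n_\pm$ be the normal density with mean 0 and variance $\sigma_\pm^2=1+r^2(1\pm v/2)$. Then

$$m_t=E\{Z\,1(Y>t)\}=\frac r2\{n_+(t)b_++n_-(t)b_-\},\qquad t=0,1.\tag{9}$$

We have

$$|n_+(0)n_-(1)-n_-(0)n_+(1)|=n_+(0)n_-(0)\,\bigl|e^{-1/(2\sigma_-^2)}-e^{-1/(2\sigma_+^2)}\bigr|\ge c|v|.$$

By inequality (8), $m_0$ and $m_1$ span an area of at least $c\alpha$. Both have norm at most 1, so every line is at distance at least $c\alpha$ from one of them. Each $m_t$ is a sum of terms $f_{wy}E(Z\mid Y=y)$. The Cauchy–Schwarz inequality now gives $F(\mathcal S)\ge c\alpha^2$ for every line.

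The sample discrepancy converges uniformly over lines, so $n\hat F_1\to\infty$ in probability. The estimated weights of the reference $\chi^2$-mixture are bounded by the norm of a convergent sample moment matrix. The critical value is therefore $O_P(1)$, and part (a) follows.

Equation (9) also shows that $m_t$ is within $C|v|$ of $\operatorname{span}(b)$. The slice probabilities are bounded below, so equation (7) gives the remark about $\lambda=1$ that follows the theorem.

For part (b), put $U=b^TZ$. Stein's identity within each component gives

$$E\{Z\sin(tU)\}=\frac t2\sum_\pm e^{-t^2(1\pm v/2)/2}\,b_\pm .$$

As before, the vectors for $t=1$ and $t=2$ span an area of at least $c\alpha$. Choose $g(u)=k_1\sin(u)+k_2\sin(2u)$ with $|k_1|+|k_2|=1$ and $E\{Ug(U)\}=0$. Then $E\{Zg(U)\}$ is orthogonal to $b$ and has norm at least $c\alpha$.

Let $\Pr(Y=1\mid X)=\{1+g(U)\}/2$ in this subpopulation, and let $Y$ be a fair coin in the other. The only non-zero slice means are $\pm E\{Zg(U)\}$, which proves part (b). ∎

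### A.3. Proof of lemma 2

By equation (6) there are a matrix $T$, scalars $c_w>0$ and orthogonal matrices $O_w$ with

$$c_w\Sigma_w^{1/2}T=O_w+M_w,\qquad\|M_w\|_F^2\le p\eta^2 .\tag{10}$$

Put $R_w=\Sigma_w^{1/2}\Sigma_1^{-1/2}$ and $a=c_w/c_1$, so that $aR_w(O_1+M_1)=O_w+M_w$. Let $u_i$ and $v_i$ be the left and right singular vectors of $R_w$. Multiplying by $u_i^T$ and taking norms gives

$$a\lambda_{wi}^{1/2}(1+x_i)=1+y_i,\qquad|x_i|\le\|M_1^Tv_i\|,\quad|y_i|\le\|M_w^Tu_i\|.$$

According as $\max(|x_i|,|y_i|)$ is at most $\frac12$ or not, we use $|\log(1+x)|\le2|x|$ or the trivial bound. In either case

$$\min\{1,\log^2(a^2\lambda_{wi})\}\le32(x_i^2+y_i^2).$$

Averaging over $i$ gives $\rho_w^2\le64\eta^2$.

For the other inequality, let $a_w$ attain the minimum that defines $\rho_w$. For each $w$, take the span of the right singular vectors of $R_w$ with $|\log(\lambda_{wi}/a_w)|\le1$. Let $P$ project onto the intersection of these spans, so that $\|I-P\|_F^2\le p\sum_w\rho_w^2$.

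Take $T=\Sigma_1^{-1/2}P$ and let $O_w$ be the orthogonal polar factor of $R_w$. Since $|e^{x/2}-1|\le|x|$ for $|x|\le1$,

$$\|a_w^{-1/2}R_wP-O_w\|_F\le p^{1/2}\rho_w+\|I-P\|_F .$$

Equation (6) completes the proof. ∎

### A.4. Proof of theorem 2

Let $\mathcal S$ and $\mathcal S'$ be $d$-dimensional, with principal angles $\theta_j$ and principal bases $B$ and $B'$. Then $\|Q_{\mathcal S}B'\|_F^2=\sum_j\sin^2(\theta_j)$. This quantity is at least $\|B-B'\|_F^2/2$ and at least $\|Q_{\mathcal S}-Q_{\mathcal S'}\|^2$. Inequality (1) therefore gives

$$|\delta(Z,\mathcal S)-\delta(Z,\mathcal S')|\le(1+\sqrt2)\,\|Q_{\mathcal S}B'\|_F.\tag{11}$$

The right-hand side does not depend on the choice of the orthonormal basis $B'$.

We use two published results.

(i) A function of a uniform element of $SO(p)$, $p\ge3$, that is $L$-Lipschitz in the Frobenius norm exceeds its mean by $t$ with probability at most $\exp(-cpt^2/L^2)$, where $c>0$ is absolute (Meckes (2019), chapter 5).

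(ii) For a centred Gaussian measure, the measure of a finite intersection of closed symmetric convex sets is at least the product of their measures (Royen, 2014).

Setting a Gaussian measure bound against a competing exponential bound, as we do next, is familiar from vector balancing (Giannopoulos, 1997).

If $\eta\ge\frac14$ there is nothing to prove. Otherwise the matrix $T$ in expression (10) has rank at least $15p/16$, which exceeds $d$ for large $p$. Let $G\in\mathbb R^{p\times d}$ have independent normal$(0,1/p)$ entries, and consider the event

$$\mathcal C=\bigcap_w\{\|M_wG\|_F^2\le2d\eta^2\}.$$

By Markov's inequality and result (ii), $\Pr(\mathcal C)\ge2^{-K}$. Let $\mathcal S=\operatorname{span}(TG)$, with $G$ drawn conditionally on $\mathcal C$.

Fix $t>0$. Before conditioning, each $\mathcal S'_w=\operatorname{span}(O_wG)$ is uniform. By expressions (4) and (11) and result (i), for large $p$,

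$$\Pr\{\max_w\delta(Z_w,\mathcal S_w')>2t\}\le K\exp(-c'pt^2).$$

The smallest singular value of $G$ is below 0.9 with probability at most $\exp(-c'p)$. Conditioning multiplies these probabilities by at most $2^K=\exp\{o(p)\}$, so they still tend to 0.

Finally, $Q_{\mathcal S_w}O_wG=-Q_{\mathcal S_w}M_wG$. Apply inequality (11) with $B'=O_wG(G^TG)^{-1/2}$. With conditional probability tending to 1,

$$\Delta(\mathcal S)\le2t+(1+\sqrt2)(2d)^{1/2}\eta/0.9\le2t+4d^{1/2}\eta .\qquad∎$$

### A.5. Proof of lemma 3

For non-zero $V\ge0$, take $H$ proportional to $(V+tI)^{-1/2}$ and let $t\downarrow0$. This shows that

$$\inf_{H\in\mathcal H}\operatorname{tr}(VH)\le s(V)\operatorname{tr}(V).$$

Let $\mathcal K$ be the convex hull of the matrices $\Sigma_w^{1/2}\{H-(1-\varepsilon^2)I\}\Sigma_w^{1/2}$, over all $w$ and all $H\in\mathcal H$. Since $\eta>\varepsilon$, equation (5) implies that every non-zero $\Gamma\ge0$ has $\operatorname{tr}(\Gamma N)<0$ for some $N\in\mathcal K$.

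If $\mathcal K$ missed the open cone of negative definite matrices, a separating hyperplane would give a non-zero $\Gamma\ge0$ with $\operatorname{tr}(\Gamma N)\ge0$ throughout $\mathcal K$. Hence $\mathcal K$ contains a negative definite matrix. By convexity of $\mathcal H$, this matrix has the form

$$\sum_wa_w\Sigma_w^{1/2}\{H_w-(1-\varepsilon^2)I\}\Sigma_w^{1/2},\qquad a_w\ge0,\quad H_w\in\mathcal H.$$

Its quadratic form at $\beta$ is negative, so one of the terms is negative. ∎

### A.6. Proof of lemma 4

We mix two distributions. In the first, the variance of $b^TZ$ depends on a latent class, and that class is recorded in the mean of a few label co-ordinates. An even function of $b^TZ$ is then correlated with those co-ordinates. The second distribution is symmetric, so even functions do not detect it. Its role is to force any subspace with small defect to be almost orthogonal to the label co-ordinates.

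*Step 1: decomposition of $H$.* Obtain $A$ from $H$ by replacing each eigenvalue $h$ with $a=\max(1-h,-2)$. If $h\le3$ then $1/h-1=a+a^2/h$, and if $h>3$ then $a+a^2/4=-1$. In both cases $a+a^2/4\le1/h-1$.

Put $\bar a=\operatorname{tr}(A)/p$ and $\tau^2=\operatorname{tr}(A^2)/p$. Since $H\in\mathcal H$, we obtain $\bar a\le-\tau^2/4$. Also $A\ge I-H$. For unit vectors $b$, therefore,

$$b^THb\le1-\varepsilon^2\quad\Longrightarrow\quad b^T(A-\bar aI)b\ge\kappa,\qquad\kappa=\varepsilon^2+\tau^2/4.\tag{12}$$

Let $J$ be the integer with $2^{-J}\le\varepsilon<2^{1-J}$. Partition $(0,2]$ into the intervals $(t/2,t]$, for $t=2,1,\ldots,2^{1-J}$, and the interval $(0,2^{-J}]$. Partition $[-2,0)$ by reflection. This gives $\ell=2J+4$ intervals.

For interval $k$, let $t_k$ be its end point of larger modulus and let $P_k$ be the corresponding spectral projection of $A$. Define

$$D_k=AP_k/t_k,\qquad m_k=\operatorname{tr}(D_k)/p,\qquad\pi_k=m_k+\varepsilon^2/|t_k|.$$

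Then $D_k\ge0$, $\sum_kD_k\le I$ and $A=\sum_kt_kD_k$. Outside the two innermost intervals $|t_ka|\le2a^2$, so $\sum_kt_k^2m_k\le2\tau^2+\varepsilon^2$. Moreover $\sum_k|t_k|\le8$ and $\sum_k1/|t_k|\le8/\varepsilon$. Hence

$$\pi_k\ge\varepsilon^2/2,\qquad\sum_k\pi_k\le9,\qquad\sum_kt_k^2\pi_k\le9\kappa .$$

For a vector $x$, put $e_k=x^T(D_k-m_kI)x$, so that $\sum_kt_ke_k=x^T(A-\bar aI)x$. Then

$$x^T(A-\bar aI)x\ge\kappa/2\quad\Longrightarrow\quad\sum_k\pi_k\min\{(e_k/\pi_k)^2,1\}\ge\varepsilon^2/36.\tag{13}$$

Indeed, if some $|e_k|\ge\pi_k$, that term alone is at least $\varepsilon^2/2$. Otherwise the Cauchy–Schwarz inequality gives $\kappa^2/4\le9\kappa\sum_ke_k^2/\pi_k$.

*Step 2: the first distribution.* Let $R$ take values $0,\ldots,\ell+1$. Its probabilities are $q_k=\pi_k/36$ for $1\le k\le\ell$, $q_{\ell+1}=\frac14$, and the remainder $q_0\ge\frac12$. Define

$$V_0=I,\qquad V_k=I+\frac{D_k-m_kI}{2\pi_k}\quad(1\le k\le\ell),\qquad V_{\ell+1}=I-\frac1{18}\sum_{k=1}^\ell(D_k-m_kI).$$

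Each of these matrices has trace $p$ and eigenvalues in $[\frac12,1+\varepsilon^{-2}]$, and $E(V_R)=I$.

Let $\mathcal E$ be spanned by $(d+1)(\ell+1)$ orthonormal eigenvectors of $H$, which the condition on $p$ permits. Then $P_{\mathcal E}$ commutes with $A$ and with every $V_k$. Let $P_0$ project onto an $(\ell+1)$-dimensional subspace of $\mathcal E$. Choose vectors $\mu_k$ in that subspace so that the co-ordinates of $2\mu_R$ form an orthonormal basis for the centred functions of $R$. Then

$$E(\mu_R)=0,\qquad\operatorname{var}(\mu_R)=P_0/4,\qquad\|E\{\mu_Rg(R)\}\|^2=\operatorname{var}\{g(R)\}/4,$$

and $\|\mu_k\|^2\le1/(4q_k)$. Given $R=k$, let $Z'$ be normal$(\mu_k,V_k-P_0/4)$. This vector is standardized.

Let $x\perp\mathcal E$ with $\|x\|\le1$. Given $R$, the variable $x^TZ'$ is centred normal and independent of $P_{\mathcal E}Z'$. Therefore

$$P_{\mathcal E}E\{Z'\sin(x^TZ')\}=0,\qquad P_{\mathcal E}E\{Z'\cos(x^TZ')\}=E\{\mu_Rg(R)\},\tag{14}$$

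where $g(k)=\exp(-x^TV_kx/2)$. For $1\le k\le\ell$ we have $g(k)=g(0)\exp\{-e_k/(4\pi_k)\}$, and $g(0)\ge e^{-1/2}$. We also have

$$\operatorname{var}\{g(R)\}\ge q_0\sum_kq_k\{g(k)-g(0)\}^2,\qquad|e^{-y/4}-1|\ge(1-e^{-1/4})\min(|y|,1).$$

By implication (13), there is thus an absolute constant $c_0>0$ such that

$$x^T(A-\bar aI)x\ge\kappa/2\quad\Longrightarrow\quad\|P_{\mathcal E}E\{Z'\cos(x^TZ')\}\|\ge c_0\varepsilon .\tag{15}$$

*Step 3: the second distribution.* Identify $\mathcal E$ with $\mathbb R^{d+1}\otimes\mathbb R^{\ell+1}$. Fix a diagonal matrix $L_1$ of order $d+1$ with distinct entries in $[\frac18,\frac14]$, and put $L_2=I/2+\mathbf 1\mathbf 1^T/\{4(d+1)\}$. Let $N_j$ equal $L_j\otimes I$ on $\mathcal E$ and 0 on $\mathcal E^\perp$.

For $0<\gamma\le\frac12$, let $Z''$ have the standardized distribution

$$\frac{1-\gamma}2\sum_{j=1}^2\text{normal}(0,I-N_j)+\gamma\,\text{normal}\Bigl\{0,\ I+\frac{1-\gamma}{2\gamma}(N_1+N_2)\Bigr\}.$$

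Let $Z$ equal $Z'$ with probability $\omega\le1/128$, and $Z''$ otherwise. We shall choose $\omega$ and $\gamma$ as functions of $d$ and $\varepsilon$ only. Then $Z$ is a standardized $M(d,\varepsilon)$-regular mixture.

Fix a $d$-dimensional $\mathcal S$, and write

$$\delta=\delta(Z,\mathcal S),\qquad\theta=\|P_{\mathcal E}P_{\mathcal S}\|,\qquad\zeta=\delta+\gamma^{1/2}+\omega.$$

For a unit vector $b\in\mathcal S$ and $t\in\{1,2\}$, use the test function $\sin(tb^TZ)/t$. Put

$$y_j=\exp\{-(1-b^TN_jb)/2\},\qquad v_t=E\{Z'\sin(tb^TZ')\}/t.$$

Stein's identity and $Q_{\mathcal S}b=0$ give

$$Q_{\mathcal S}E\{Z\sin(tb^TZ)\}/t=-\frac{(1-\omega)(1-\gamma)}2\sum_{j=1}^2y_j^{t^2}Q_{\mathcal S}N_jb+\omega Q_{\mathcal S}v_t+r_t.\tag{16}$$

Here $r_t$ comes from the component of $Z''$ with weight $\gamma$. By inequality (1), $\|r_t\|\le\gamma^{1/2}$ and $\|v_t\|\le1$. The left-hand side has norm at most $\delta$.

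*Step 4: there is a $\zeta_0(d)>0$ such that $\zeta\le\zeta_0$ implies $\theta\le\frac12$.* By equation (16), $\|\sum_jy_j^{t^2}Q_{\mathcal S}N_jb\|\le8\zeta$ for $t=1,2$. This system has determinant $y_1y_2(y_2^3-y_1^3)$. Because $N_2-N_1\ge P_{\mathcal E}/4$, the determinant is at least $c\|P_{\mathcal E}b\|^2$. Also $\|N_jb\|\le\|P_{\mathcal E}b\|$. Hence

$$\|Q_{\mathcal S}N_jb\|\le\min(C\zeta\|P_{\mathcal E}b\|^{-2},\|P_{\mathcal E}b\|)\le(C\zeta)^{1/3}.$$

This holds for every unit $b\in\mathcal S$, so $\|Q_{\mathcal S}N_jP_{\mathcal S}\|\le(C\zeta)^{1/3}$.

Let $U_{il}$ be the $(i,l)$ matrix unit of order $d+1$, tensored with $I$ and extended by 0 on $\mathcal E^\perp$. Each $U_{ii}$ is a polynomial in $N_1$, and $U_{il}=U_{ii}N_2U_{ll}/(L_2)_{il}$. The coefficients depend only on $d$. For any matrices $N$ and $N'$,

$$\|Q_{\mathcal S}NN'P_{\mathcal S}\|\le\|Q_{\mathcal S}NP_{\mathcal S}\|\,\|N'\|+\|N\|\,\|Q_{\mathcal S}N'P_{\mathcal S}\|.$$

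It follows that $\|Q_{\mathcal S}U_{il}P_{\mathcal S}\|\le C_d\zeta^{1/3}$ for all $i$ and $l$.

Suppose that $\theta>\frac12$. Then $\|U_{ll}b\|\ge(d+1)^{-1/2}/2$ for some $l$ and some unit $b\in\mathcal S$. The $d+1$ vectors $U_{il}b$ are orthogonal and have equal length. Their normalized versions $u_i$ satisfy $\sum_i\|Q_{\mathcal S}u_i\|^2\ge1$, since $\dim(\mathcal S)=d$. Thus $\|Q_{\mathcal S}U_{il}b\|\ge1/(2d+2)$ for some $i$. This is impossible when $\zeta$ is sufficiently small.

*Step 5: if $\theta\le\frac12$ then $\theta\le64(\delta+\gamma^{1/2})$.* Choose a unit $b\in\mathcal S$ with $\|P_{\mathcal E}b\|=\theta$. The vector $z=(y_1N_1+y_2N_2)b$ lies in $\mathcal E$, and $\|z\|\ge\frac58e^{-1/2}\theta\ge\theta/3$. Therefore

$$\|P_{\mathcal E}Q_{\mathcal S}z\|\ge(1-\theta^2)\|z\|\ge\theta/4.$$

Compare $b$ with $x=Q_{\mathcal E}b$. Expressions (1) and (14) give $\|P_{\mathcal E}v_1\|\le\theta$. Since also $\|P_{\mathcal E}P_{\mathcal S}v_1\|\le\theta$, we have $\|P_{\mathcal E}Q_{\mathcal S}v_1\|\le2\theta$. Applying $P_{\mathcal E}$ to equation (16) with $t=1$ now yields

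$$\theta/4\le8(\delta+\gamma^{1/2}+2\omega\theta).$$

The claim follows because $\omega\le1/128$.

*Step 6: conclusion.* Take $\omega=\min(\zeta_0/2,1/128)$ and $\gamma=(c_d\varepsilon)^2$, where

$$c_d=\min(\zeta_0/4,\ 1/384,\ \omega c_0/4).$$

Suppose that $\mathcal S$ contains a unit vector $b$ with $b^THb\le1-\varepsilon^2$, and that $\delta<c_d\varepsilon$. Then $\zeta\le\zeta_0$, so steps 4 and 5 give $\theta\le128c_d\varepsilon\le\varepsilon/3$.

Put $x=Q_{\mathcal E}b$. The matrix $A-\bar aI$ commutes with $P_{\mathcal E}$ and has norm at most 3. By implication (12),

$$x^T(A-\bar aI)x\ge\kappa-3\theta^2\ge\kappa/2.$$

Let $v=E\{Z'\cos(b^TZ')\}$. Expressions (1) and (15) give $\|P_{\mathcal E}v\|\ge c_0\varepsilon-\theta$. By symmetry, $E\{Z''\cos(b^TZ'')\}=0$. Consequently

$$\delta\ge\omega\|P_{\mathcal E}Q_{\mathcal S}v\|\ge\omega(c_0\varepsilon-2\theta)\ge(4c_d-2c_d)\varepsilon,$$

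which is a contradiction. ∎

### A.7. Proof of proposition 1

Suppose that $Z$ has independent co-ordinates whose Stein kernels $\tau_i$ have variance at most $C^2$. For a unit vector $b$ and $U=b^TZ$,

$$E\{Z_i\phi(U)\}=b_iE\{\phi'(U)\}+b_i\operatorname{cov}\{\tau_i(Z_i),\phi'(U)\}.$$

The variables $\tau_i(Z_i)$ are independent, so by Bessel's inequality the squared covariances sum to at most $C^2$. Hence $\delta\{Z,\operatorname{span}(b)\}\le C\max_i|b_i|$.

Theorem 1 of Eldan *et al.* (2018) states that, if $k<p$ and $K\le\lfloor(p-1)/(k-1)\rfloor$, there is a matrix $T$ with $\|T^T\Sigma_wT\|<\operatorname{tr}(T^T\Sigma_wT)/k$ for all $w$. Take $k=\lfloor p/K\rfloor$, which tends to $\infty$, and let $\mathcal S=\operatorname{span}(Tg)$ with $g$ standard normal.

In the independent co-ordinates of $Z_w$, the line $\mathcal S_w$ is spanned by a centred normal vector $u$ whose covariance matrix has trace 1 and norm below $1/k$. Thus $E(\sum_iu_i^4)\le3/k$ and $\operatorname{var}(\|u\|^2)\le2/k$. It follows that $\max_i|u_i|/\|u\|\to0$ in probability, at a rate that does not depend on $w$. Since $\delta\le1$, the result follows. ∎

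## References

Alberti, P. M. (1983) A note on the transition probability over C\*-algebras. *Lett. Math. Phys.*, **7**, 25–32.

Chiaromonte, F., Cook, R. D. and Li, B. (2002) Sufficient dimension reduction in regressions with categorical predictors. *Ann. Statist.*, **30**, 475–497.

Dryden, I. L., Koloydenko, A. and Zhou, D. (2009) Non-Euclidean statistics for covariance matrices, with applications to diffusion tensor imaging. *Ann. Appl. Statist.*, **3**, 1102–1123.

Eldan, R., Nazarov, F. and Peres, Y. (2018) How many matrices can be spectrally balanced simultaneously? *Isr. J. Math.*, **224**, 385–406.

Fuchs, C. A. and Caves, C. M. (1995) Mathematical techniques for quantum communication theory. *Open Syst. Inform. Dynam.*, **3**, 345–356.

Giannopoulos, A. A. (1997) On some vector balancing problems. *Stud. Math.*, **122**, 225–234.

Hall, P. and Li, K.-C. (1993) On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.*, **21**, 867–889.

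Leeb, H. (2013) On the conditional distributions of low-dimensional projections from high-dimensional data. *Ann. Statist.*, **41**, 464–483.

Luo, W. and Guo, Y. (2023) Adjusting inverse regression for predictors with clustered distribution. *Preprint arXiv:2308.15038*.

Meckes, E. S. (2019) *The Random Matrix Theory of the Classical Compact Groups*. Cambridge: Cambridge University Press.

Ni, L. and Cook, R. D. (2006) Sufficient dimension reduction in regressions across heterogeneous subpopulations. *J. R. Statist. Soc.* B, **68**, 89–107.

Royen, T. (2014) A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Statist.*, **48**, 139–145.

Steinberger, L. and Leeb, H. (2018) On conditional moments of high-dimensional random vectors given lower-dimensional projections. *Bernoulli*, **24**, 565–591.

Wen, X. and Cook, R. D. (2007) Optimal sufficient dimension reduction in regressions with categorical predictors. *J. Statist. Planng Inf.*, **137**, 1961–1978.

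Xia, Y., Tong, H., Li, W. K. and Zhu, L.-X. (2002) An adaptive estimation of dimension reduction space (with discussion). *J. R. Statist. Soc.* B, **64**, 363–410.
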